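\documentclass{amsart}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{definition}[equation]{Definition}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}
\renewcommand{\theenumi}{\alph{enumi}}

\newcommand{\dpp}{\tilde d_{\mathcal A,p}}
\newcommand{\dinf}{\tilde d_{\mathcal A,\infty}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Sur}{\operatorname{Sur}}
\newcommand{\GH}{\mathcal{GH}}
\newcommand{\SDF}{\mathsf{SDF}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\head}{\operatorname{head}}
\newcommand{\step}{\operatorname{step}}

\begin{document}

\title[The bottleneck relaxation of the Gromov-Hausdorff distance]{Approximating the bottleneck relaxation of the Gromov-Hausdorff distance is as hard as exact semidefinite feasibility}
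\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Villar, Bandeira, Blumberg and Ward introduced semidefinite relaxations $\tilde d_p$, $1\le p\le\infty$, of the Gromov-Hausdorff distance between finite metric spaces. We study the bottleneck case $p=\infty$. For every fixed $0<\epsilon<1$, we prove that approximating $\tilde d_\infty$ on $n$-point spaces within a factor $n^{1-\epsilon}$ is polynomial-time equivalent to exact semidefinite feasibility, a problem not known to lie in NP. The hard instances have integer distances at most $n$, and on such spaces a factor $n$ is attainable in polynomial time. We also show, unconditionally, that $\tilde d_p$ can converge to $\tilde d_\infty$ exponentially slowly: for each constant $K$ there are arbitrarily large $n$-point spaces on which the two differ by a factor $K$ for all $p\le 2^{\Omega(n)}$. An exponent $p=2^{n^{O(1)}}$ always suffices for a factor $2$.
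\end{abstract}

\maketitle

\section{Introduction}

The Gromov-Hausdorff distance measures how well two metric spaces can be matched, where a matching is judged by the largest error it makes on any pair of points. This makes it a natural tool for comparing shapes and point clouds~\cite{MS05}. It is, however, NP-hard to approximate within any factor smaller than $3$~\cite{AFN,Sch17}; see~\cite{BGP26} for recent hardness results on related distances.

Villar, Bandeira, Blumberg and Ward~\cite{VBBW} proposed to replace matchings by the feasible points of a semidefinite program (SDP). Similar programs are studied in~\cite{KKBL15,CNKS}. The result is a family of relaxed distances $\tilde d_p$, $1\le p\le\infty$. The distance $\tilde d_\infty$ keeps the bottleneck objective of the Gromov-Hausdorff distance. The distances $\tilde d_p$ with $p$ finite average the errors instead; they are the ones used in computations, and they converge to $\tilde d_\infty$ as $p\to\infty$.

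For fixed finite $p$, these distances are tractable in the usual sense of convex optimization, since a nearly optimal matrix gives a nearly correct value. For $p=\infty$ the objective depends on which entries of the matrix are exactly zero, and this reasoning does not apply. One might hope that the difficulty is a technical one, and that discarding tiny entries, or taking $p$ moderately large, recovers $\tilde d_\infty$ up to a constant factor. For actual bijections between $n$-point spaces, $p=2\log_2 n$ is enough for a factor $2$.

In this paper, we show that both remedies fail, and that any other remedy would solve a basic open problem. Approximating $\tilde d_\infty$ within a factor $n^{1-\epsilon}$ is polynomial-time equivalent to deciding exactly whether an arbitrary rational SDP is feasible (Theorem~\ref{hard}). The same holds for additive error $1/200$ on spaces of diameter at most $1$. Without any complexity assumption, we construct spaces on which $\tilde d_p$ underestimates $\tilde d_\infty$ by any prescribed constant factor for all $p\le 2^{\Omega(n)}$, and spaces on which it does so by a factor $n^{1-\epsilon}$ for all $p\le 2^{n^{\epsilon/4}}$ (Theorem~\ref{slow}).

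Our examples have integer distances at most $n$. In this class the factor $n$ can be achieved in polynomial time, so the exponent in the hardness result is optimal there. For arbitrary rational distances we only obtain the factor $n^2$, for the registration version of the relaxation, and we leave the range between the two exponents open. None of this affects the numerical computation of $\tilde d_p$ for fixed finite $p$.

It is well known that SDPs can involve doubly exponential numbers~\cite{PK97,Stu00}, and that this matters for sum-of-squares relaxations~\cite{OD17,RW17}. Tarasov and Vyalyi~\cite{TV08} reduced the comparison of numbers given by arithmetic circuits to exact semidefinite feasibility. Closest to our work, Bhardwaj, Chen and Narayanan~\cite{BCN26} showed that certain exact questions about the optimal face of the Max-Cut relaxation are equivalent to exact semidefinite feasibility. What is new here is that such an equivalence survives an approximation factor that is almost linear. In the other direction, the work of Man\v{c}inska, Roberson and Varvitsiotis~\cite{MRV20} implies that one can decide in polynomial time whether $\tilde d_\infty$ is zero. Our approximation algorithms rest on their argument.

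\section{Background}

Let $X$ and $Y$ be metric spaces with $n\ge2$ points each, and write
\[
\Gamma_{xy,x'y'}=|d_X(x,x')-d_Y(y,y')|.
\]
The relaxed distances of~\cite{VBBW} are
\[
\dpp(X,Y)=\frac12\Big(\frac1{n^2}\min_{\mathbf Z\in\mathcal A}\sum_{x,y,x',y'}\Gamma_{xy,x'y'}^p\,\mathbf Z_{xy,x'y'}\Big)^{1/p},
\qquad
\dinf(X,Y)=\frac12\min_{\mathbf Z\in\mathcal A}\ \max_{\mathbf Z_{xy,x'y'}\neq0}\Gamma_{xy,x'y'}.
\]
Here $\mathcal A$ is one of three feasible sets $\Reg\subset\Sur\subset\GH$, each given by linear and semidefinite constraints. We regard $\mathbf Z$ as the Gram matrix of vectors $v_{xy}$ and one additional unit vector $v_0$. Every element of $\GH$ satisfies
\begin{equation}\label{coupling}
\sum_y v_{xy}=v_0,\qquad \sum_x v_{xy}=v_0,\qquad \langle v_{xy},v_{x'y'}\rangle\ge0 .
\end{equation}
To see this, let $r_x=\sum_yv_{xy}$ and $r=\sum_xr_x$. The constraints of $\GH$ give $\langle r,v_0\rangle\ge n$ and $\|r\|^2=n\langle r,v_0\rangle$, so $\|r-nv_0\|^2\le0$. They also give $\langle r_x,r_{x'}\rangle\ge1$. These $n^2$ numbers add up to $n^2$, so they all equal $1$, and $r_x=v_0$ for all $x$. Columns are treated in the same way.

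The registration set $\Reg$ consists of the solutions of~\eqref{coupling} in which the vectors of each row, and of each column, are pairwise orthogonal. We prove upper bounds on distances using $\Reg$ and lower bounds using only~\eqref{coupling}, so our examples apply to all three sets.

The extension $\hat d_{\mathcal A,\infty}$ to compact spaces is defined in~\cite{VBBW} as the infimum of $\limsup_i\dinf(X_i,Y_i)$ over sequences of $\epsilon_i$-nets with $\epsilon_i\to0$ and $|X_i|=|Y_i|$. Points may be repeated in these nets.

The \emph{exact semidefinite feasibility} problem $\SDF$ asks, for rational symmetric matrices $A_0,\dots,A_l$, whether
\begin{equation}\label{lmi}
A_0+x_1A_1+\dots+x_lA_l\succeq0
\end{equation}
has a real solution. We work in the Turing model. There $\SDF$ is not known to lie in NP, and it is not NP-complete unless $\mathrm{NP}=\mathrm{coNP}$~\cite{Ram97}. It was recently placed in the counting hierarchy~\cite{Mei26}. We use the following standard bound.

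\begin{theorem}[\cite{PK97,BR10}]\label{size}
Suppose that~\eqref{lmi} has encoding length $L$ and is feasible. Then it has a solution of norm at most $2^{2^{L^{O(1)}}}$. If the set of solutions is bounded, then every solution satisfies this bound.
\end{theorem}

Finally, to approximate a number $\delta\ge0$ within a factor $F$ means to output a number in $[\delta,F\delta]$.

\section{Encoding semidefinite programs by finite metric spaces}

In this section, we turn a semidefinite system into two metric spaces. A solution of the system will give a relaxed matching with errors at most $1$, and any relaxed matching with errors smaller than $K$ will give back an exact solution.

The idea is to store real numbers as ratios of second moments of random integers. Allowing larger errors lets these integers grow from size $1$ to size $K$. But we will only impose homogeneous equations on their second moments, and these remain exact as the integers grow.

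\subsection{Pythagorean systems}

We start with a convenient normal form.

\begin{definition}
A Pythagorean system $\mathcal P$ has unknown unit vectors $w_1,\dots,w_m$, $m\ge2$, of arbitrary dimension. For a pair $I=(i,j)$ write $\rho_I=\rho_{ij}=\frac14\|w_i-w_j\|^2\in[0,1]$. The equations of $\mathcal P$ have the forms
\[
\rho_I+\rho_J=\rho_L\qquad\text{and}\qquad\rho_I=1.
\]
The size of $\mathcal P$ is the number of vectors plus the number of equations. Its value $\val(\mathcal P)$ is the minimum of $\rho_{12}$ over all solutions, or $\infty$ if there is none.
\end{definition}

\begin{lemma}\label{normal}
Consider a system of rational linear equations and rational linear matrix inequalities in unknowns $x_1,\dots,x_l\in[0,1]$. In polynomial time one can construct a Pythagorean system whose value is the minimum feasible value of $x_1$. Each unknown, and each constraint with boundedly many terms and coefficients of bounded bit length, contributes $O(1)$ to the size.
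\end{lemma}

\begin{proof}
Represent $x_i$ as $\rho_{2i-1,2i}$. Every auxiliary unknown in $[0,1]$ likewise gets its own pair of vectors. The constant $0$ is $\rho_{11}$, and the constant $1$ is an auxiliary unknown with an equation $\rho_I=1$.

Any rational linear equation among the numbers $\rho_I$ can be written as $\sum\alpha_I\rho_I=\sum\beta_I\rho_I$ with nonnegative integer coefficients. Divide it by a power $2^h$ larger than both $\sum\alpha_I$ and $\sum\beta_I$. Equations of the form $y+y=x$ produce the numbers $2^{-j}\rho_I$ for $j\le h$. By binary expansion, each side is a sum of such numbers, and all its partial sums lie in $[0,1]$. We introduce these partial sums as auxiliary unknowns and equate the two totals by an equation $x+0=y$.

Now consider a constraint $B(x)\succeq0$, scaled so that the diagonal entries are at most $1$ on $[0,1]^l$. For each row $i$ introduce new vectors $w_i,w_{i'}$, and put $u_i=(w_i-w_{i'})/2$. Since
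\[
\langle u_i,u_j\rangle=\tfrac12(\rho_{ij'}+\rho_{i'j}-\rho_{ij}-\rho_{i'j'}),
\]
the conditions $\langle u_i,u_j\rangle=B(x)_{ij}$ are linear equations, and we impose them. They imply $B(x)\succeq0$. Conversely, if $B(x)$ is the Gram matrix of vectors $u_i$, take a unit vector $\nu$ orthogonal to all of them and let $w_i,w_{i'}=\pm u_i+\sqrt{1-\|u_i\|^2}\,\nu$.
\end{proof}

\subsection{Pseudo-assignments and equalities of laws}

\begin{definition}
Consider finitely many variables, each with a finite domain. A pseudo-assignment consists of a unit vector $v_0$ and a vector $[u=a]$ for each variable $u$ and each value $a$, such that
\begin{enumerate}
\item for each $u$, the vectors $[u=a]$ are pairwise orthogonal and add up to $v_0$;
\item all the inner products $\langle[u=a],[u'=a']\rangle$ are nonnegative.
\end{enumerate}
\end{definition}

For any two variables $u,u'$ these inner products form a probability distribution, the \emph{pair law} of $(u,u')$. Its first marginal is $\|[u=a]\|^2$. Probabilities and expectations involving two variables always refer to their pair law; three variables need not have a joint law. For a real function $f$ we write $[f(u)]=\sum_af(a)[u=a]$, so that $\mathbb E f(u)g(u')=\langle[f(u)],[g(u')]\rangle$.

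A function of one variable can be treated as a new variable, by adding up the corresponding vectors. We can also \emph{add independent randomness}. If the vectors lie in $H$ and $\omega$ is an ordinary random variable with finitely many values, then any function $\theta(u,\omega)$ of one variable and $\omega$ has the vectors $\omega\mapsto[\theta(u,\omega)=y]$ in $H\otimes L^2(\omega)$. These again form a pseudo-assignment. Its pair laws are obtained by sampling from an old pair law and sampling $\omega$ independently.

Given a Pythagorean system, we introduce \emph{base variables}: one variable $s_i$ for each vector $w_i$, and two new variables $q,q'$ for each equation $\rho_I+\rho_J=\rho_L$. Write $\Delta_I=s_i-s_j$ for $I=(i,j)$, and let $\sim$ denote equality in law. We consider the conditions
\begin{equation}\label{laws}
\begin{aligned}
&s_i\sim s_1&&\text{for each }i,\\
&s_i+s_j\sim0&&\text{for each equation }\rho_{ij}=1,\\
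&2q\sim\Delta_I,\quad 2q'\sim\Delta_J,\quad 2q+2q'\sim\Delta_L,\quad 2q-2q'\sim\Delta_L&&\text{for each equation }\rho_I+\rho_J=\rho_L.
\end{aligned}
\end{equation}
Each side involves at most two variables, so these conditions make sense for a pseudo-assignment.

\begin{lemma}\label{moments}
Let $\mathcal P$ be a Pythagorean system.
\begin{enumerate}
\item If $\val(\mathcal P)<\infty$, there is a pseudo-assignment satisfying~\eqref{laws} in which $s_i\in\{\pm1\}$, $q,q'\in\{0,\pm1\}$, and $\mathbb P(s_1\ne s_2)=\val(\mathcal P)$.
\item Suppose that an integer-valued pseudo-assignment satisfies~\eqref{laws}, that all the $s_i$ are odd, and that $\mathbb P(s_1\neq s_2)=0$. Then $\val(\mathcal P)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take an optimal solution and a unit vector $v_0$ orthogonal to all the $w_i$. Put $[s_i=\pm1]=(v_0\pm w_i)/2$. The inner products are $(1\pm\langle w_i,w_j\rangle)/4$, so this is a pseudo-assignment. Each $s_i$ is a uniform sign, and $\Delta_I$ takes each of the values $\pm2$ with probability $\rho_I/2$. For each equation $\rho_I+\rho_J=\rho_L$, use independent randomness to let $(q,q')$ equal each of $(\pm1,0)$ with probability $\rho_I/2$, each of $(0,\pm1)$ with probability $\rho_J/2$, and $(0,0)$ with probability $1-\rho_L$. All the conditions hold.

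For (b), the number $\lambda^2=\mathbb Es_i^2$ does not depend on $i$, and it is positive since $s_i$ is odd. The unit vectors $w_i=[s_i]/\lambda$ satisfy $\mathbb E(s_i\pm s_j)^2=\lambda^2\|w_i\pm w_j\|^2$. This gives the equations $\rho_{ij}=1$, as well as $\rho_{12}=0$. For the remaining equations, take expectations in
\[
(2q+2q')^2+(2q-2q')^2=2(2q)^2+2(2q')^2
\]
to obtain $\mathbb E\Delta_L^2=\mathbb E\Delta_I^2+\mathbb E\Delta_J^2$.
\end{proof}

\subsection{Enforcing an equality of laws}\label{sec:ladder}

Fix an integer $K\ge2$. Let $r_1<r_2<\cdots$ be the primes, and let $k$ be minimal with $R=r_1\cdots r_k>8K$. By Chebyshev's estimate,
\begin{equation}\label{primes}
k\le r_k=O(\log K),\qquad R\le8Kr_k.
\end{equation}
Let $G=\mathbb Z/R\mathbb Z$, and let $G_j$ be its subgroup of order $r_j$ for $j\le k$, so that $G=G_1\oplus\dots\oplus G_k$. Extend this sequence periodically by $G_{j+k}=G_j$.

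From now on the domains of all variables are finite abelian groups, and the base variables have domain $G$. A \emph{link} between two distinct variables $u,u'$ is a condition $\phi(u)=\psi(u')$, where $\phi$ and $\psi$ are homomorphisms to $G$. A pseudo-assignment satisfies the link if it holds with probability $1$. This is equivalent to
\begin{equation}\label{linkvec}
[\phi(u)=g]=[\psi(u')=g]\quad\text{for all }g\in G,
\end{equation}
because the squared distance between these vectors is the probability that exactly one of the two events occurs.

Each condition in~\eqref{laws} has the form $b-c\sim b'-c'$, where each of $b,c,b',c'$ is an integer multiple, possibly zero, of a base variable. We express it by links. Introduce variables $U_j,V_j$ with domain $G\times G_j$ for $1\le j\le4k$, and write
\[
\tail(g,a)=g,\qquad\step(g,a)=a,\qquad\head(g,a)=g+a.
\]
The \emph{ladder} of the condition consists of these variables and the links
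\begin{gather*}
b=\tail U_1,\qquad \head U_j=\tail U_{j+1}\quad(j<4k),\qquad \head U_{4k}=b',\\
c=\tail V_1,\qquad \head V_j=\tail V_{j+1}\quad(j<4k),\qquad \head V_{4k}=c',\\
\step U_j=\step V_j\quad(j\le 4k).
\end{gather*}
For ordinary random variables these links force $b-c=b'-c'$. The next lemma, which is the main step of the construction, says that for pseudo-assignments they force equality in law and nothing more. Taking steps one prime at a time is what keeps the domains of size nearly linear in $K$.

\begin{lemma}\label{ladder}
A pseudo-assignment on a set of variables containing the base variables extends to one that satisfies a new ladder if and only if $b-c\sim b'-c'$ in $G$.
\end{lemma}

\begin{proof}
Suppose that the links are satisfied. In the pair law of $(U_j,V_j)$ we have
\[
\tail U_j-\tail V_j=\head U_j-\head V_j.
\]
By~\eqref{linkvec}, the pair $(\head U_j,\head V_j)$ has the same law as $(\tail U_{j+1},\tail V_{j+1})$, and similarly at the two ends. Hence $b-c\sim b'-c'$.

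For the converse, we build each half of the ladder from its own end, and then glue the halves. Let $H$ be the span of the given vectors; we call the given variables \emph{old}. Let $a_1,\dots,a_{4k}$ be independent, with $a_j$ uniform in $G_j$. The sum of any $k$ consecutive ones is uniform in $G$. Put $g_j=a_1+\dots+a_j$ and $h_j=a_j+\dots+a_{4k}$. In $H_L=H\otimes L^2(a_1,\dots,a_{2k})$ define
\[
U_j=(b+g_{j-1},a_j),\quad V_j=(c+g_{j-1},a_j)\quad(j\le2k),\qquad \bar b=b+g_{2k},\quad\bar c=c+g_{2k}.
\]
In $H_R=H\otimes L^2(a_{2k+1},\dots,a_{4k})$ define
\[
U_j=(b'-h_j,a_j),\quad V_j=(c'-h_j,a_j)\quad(j>2k),\qquad \bar b'=b'-h_{2k+1},\quad\bar c'=c'-h_{2k+1}.
\]
Each half, together with the old variables, is a pseudo-assignment that satisfies all the links within that half.

Each of $\bar b,\bar c$ is uniform and independent of any single old variable. In their pair law, $\bar b$ is independent of $\bar b-\bar c$, which has the law of $b-c$. The same statements hold for $\bar b',\bar c'$. Since $b-c\sim b'-c'$, the vectors of the old variables and of $\bar b,\bar c$ have the same Gram matrix as those of the old variables and of $\bar b',\bar c'$. We identify their spans accordingly, call the common span $S$, and regard $H_L$ and $H_R$ as subspaces of
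\[
S\oplus(H_L\ominus S)\oplus(H_R\ominus S).
\]
The two middle links now hold as well, by~\eqref{linkvec}.

It remains to prove that $\langle\xi,\xi'\rangle\ge0$ when $\xi$ is a vector of a new variable on the left and $\xi'$ is a vector of a new variable on the right. If $\Pi$ is the orthogonal projection onto $S$, then $\langle\xi,\xi'\rangle=\langle\Pi\xi,\Pi\xi'\rangle$. The vectors that we used to span $S$ have nonnegative inner products with each other. So it suffices to show that $\Pi\xi$ and $\Pi\xi'$ are nonnegative combinations of them. We do this for $\xi=[U_j=z]$ with $j\le2k$.

First let $j\le k$. The projection of $\xi$ onto $H$ is its average over $a_1,\dots,a_{2k}$, namely
\[
\xi_0=\sum_{g\in G}\mathbb P\big((g+g_{j-1},a_j)=z\big)\,[b=g].
\]
The vector $\xi-\xi_0$ does not depend on $a_{k+1},\dots,a_{2k}$. Averaging $[\bar b=g]$ or $[\bar c=g]$ over these $k$ random variables gives $v_0/R\in H$. Therefore $\xi-\xi_0$ is orthogonal to all of $S$, and $\Pi\xi=\xi_0$.

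Now let $k<j\le2k$. Let $u$ be an old variable or $u=c$, sample $(b,u)$ from its pair law, and sample the $a_i$ independently. Since $g_{j-1}$ is uniform in $G$, the tuple $(b+g_{j-1},a_j,\dots,a_{2k})$ is uniform and independent of $(b,u)$. This tuple determines $U_j$ and $\bar b$. Consequently
\[
\mathbb P(U_j=z\mid\bar b,b,u)=f(\bar b)
\]
for a function $f\ge0$ that does not depend on the choice of $u$. It follows that $\xi-[f(\bar b)]$ is orthogonal to the vectors of every old variable and of $\bar b$. Taking $u=c$ shows that it is also orthogonal to the vectors of $\bar c=\bar b-b+c$. Thus $\Pi\xi=[f(\bar b)]$.

For $V_j$ we exchange the roles of $b$ and $c$. For the right half we read the ladder from its other end, so that the two cases become $j>3k$ and $2k<j\le3k$.
\end{proof}

\subsection{The metric spaces}

We represent the value of a variable by a translation of its domain, in the manner of Cai, F\"urer and Immerman~\cite{CFI92}. Links are encoded by large differences between distances, and the size of a base variable by small ones.

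\begin{proposition}\label{encode}
Let $\mathcal P$ be a Pythagorean system of size $M$, and let $K\ge2$ be an integer. In time polynomial in $M$ and $K$ one can construct metric spaces $X,Y$ with $n=O(MK\log^3K)$ points each, and with integer distances at most $31K\le n$, such that the following hold.
\begin{enumerate}
\item If $\eta=\val(\mathcal P)<\infty$, there is $\mathbf Z\in\Reg$ with this property: for each $(x,x')$, under the distribution $(\mathbf Z_{xy,x'y'})_{y,y'}$, either $\Gamma\le1$ always, or $\Gamma\in\{0,2K\}$ always and $\Gamma=2K$ with probability at most $\eta$.
\item If $\val(\mathcal P)>0$, then $\tilde d_{\GH,\infty}(X,Y)\ge K/2$. The same holds for any $X',Y'$ of equal size obtained from $X,Y$ by repeating points.
\end{enumerate}
\end{proposition}

\begin{proof}
Take the base variables, one ladder for each condition in~\eqref{laws}, and the \emph{terminal link} $s_1=s_2$. Any two variables are joined by at most one link. List the variables as $u_1,\dots,u_T$, with domains $D_1,\dots,D_T$, and let $D_0=\{o,o'\}$. Both spaces have the underlying set $D_0\sqcup D_1\sqcup\dots\sqcup D_T$. There are $O(M)$ base variables and $O(M)$ ladders, and each ladder contributes between $16kR$ and $8kRr_k$ points. By~\eqref{primes}, this gives the bounds on $n$.

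We assign three labels to each unordered pair of distinct points $x,x'$. Each label is $0$ unless stated otherwise.
\begin{itemize}
\item The label $\pi$ is $3$ on $\{o,o'\}$. It is $1+(t\bmod2)$ if $x\in D_t$ and $x'\in D_{t+1}$.
\item If $x\in D_t$, $x'\in D_{t'}$ and there is a link $\phi(u_t)=\psi(u_{t'})$, then $\tau=1$ when $\phi(x)\ne\psi(x')$. If $x\in D_0$ and $x'$ is in the domain of some $s_i$, then $\tau=x'\bmod2$ in $X$, and $\tau=(x'+1)\bmod2$ in $Y$. This makes sense because $R$ is even.
\item If $x\in D_0$ and $x'$ is in the domain of a base variable, then $\kappa=\min(|x'|,K)$. Here $|x'|$ is the least absolute value of an integer representing $x'\in G$.
\end{itemize}
The distance between $x$ and $x'$ is
\[
16K+4K\pi+2K\tau+\kappa .
\]
All nonzero distances lie in $[16K,31K]$, so the triangle inequality holds. Observe that if $\Gamma_{xy,x'y'}<K$, then either $x=x'$ and $y=y'$, or both pairs consist of distinct points, have the same $\pi$ and $\tau$, and have values of $\kappa$ that differ by less than $K$.

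To prove (a), reduce the pseudo-assignment of Lemma~\ref{moments}(a) modulo $R$. Extend it over the ladders, one at a time, by Lemma~\ref{ladder}. Every link is then satisfied except the terminal one, which fails with probability $\eta$. Put
\[
v_{oo}=v_{o'o'}=v_0,\qquad v_{xy}=[u_t=y-x]\quad\text{for }x,y\in D_t,\ t\ge1,
\]
and let all other $v_{xy}$ be zero. These vectors satisfy~\eqref{coupling} and are orthogonal within rows and columns, so they define some $\mathbf Z\in\Reg$.

For distinct points $x\in D_t$ and $x'\in D_{t'}$, the distribution $(\mathbf Z_{xy,x'y'})_{y,y'}$ is the law of $(x+u_t,x'+u_{t'})$, with the points of $D_0$ held fixed. The image points are distinct and $\pi$ is preserved. The label $\tau$ of a link is preserved whenever the link holds, since $\phi$ and $\psi$ are homomorphisms. The parity labels are preserved because $s_i=\pm1$. The label $\kappa$ changes by at most $1$, since base variables take values in $\{0,\pm1\}$. So $\Gamma\le1$, except possibly between the domains of $s_1$ and $s_2$. There $\kappa=0$, so $\Gamma\in\{0,2K\}$, and $\Gamma=0$ whenever $s_1=s_2$.

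To prove (b), suppose that some $\mathbf Z\in\GH$ for $X',Y'$ is supported where $\Gamma<K$. For each $x\in X$ choose one of its copies $\tilde x\in X'$. For $y\in Y$ let $[F(x)=y]$ be the sum of $v_{\tilde x\tilde y}$ over all the copies $\tilde y$ of $y$. By~\eqref{coupling} and the observation above, these vectors form a pseudo-assignment for variables $F(x)$ with domain $Y$. For $x\neq x'$, the pair $(F(x),F(x'))$ almost surely has the same $\pi$ and $\tau$ as $(x,x')$.

We claim that $F(x)\in D_t$ almost surely when $x\in D_t$. For $t=0$ this holds because only one pair has $\pi=3$. Assume the claim for $t$, and take $x\in D_{t+1}$ and $x'\in D_t$. Then $F(x')\in D_t$, and the pair $(F(x),F(x'))$ has $\pi=1+(t\bmod 2)$. Pairs between $D_{t-1}$ and $D_t$ have a different label, so $F(x)\in D_{t+1}$. This proves the claim.

Now define $u_t=F(0_t)$, where $0_t$ is the zero of $D_t$. The zeros satisfy every link, and $\tau$ is preserved, so the $u_t$ satisfy every link, including the terminal one. By Lemma~\ref{ladder}, the conditions~\eqref{laws} hold in $G$. For a base variable $u_t$, the pair $(o,0_t)$ has $\tau=\kappa=0$ in $X$. Hence $|u_t|<K$, and each $s_i$ is odd. Lift the base variables to integers in $(-K,K)$. Both sides of each condition in~\eqref{laws} then lie in $(-4K,4K)$, where reduction modulo $R>8K$ is injective. So~\eqref{laws} holds over the integers, and Lemma~\ref{moments}(b) gives $\val(\mathcal P)=0$.
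\end{proof}

\section{Lower bounds for the relaxed distances}

In this section, we prove the two main results. Throughout, $\mathcal A$ is any of $\Reg$, $\Sur$ and $\GH$. Both proofs use repeated squaring, which goes back to an example of Khachiyan. For unknowns $t_0,\dots,t_N\in[0,1]$, consider
\begin{equation}\label{squaring}
t_0=\frac12,\qquad\begin{pmatrix}1&t_j\\t_j&t_{j+1}\end{pmatrix}\succeq0\quad(0\le j<N).
\end{equation}
These conditions say that $t_{j+1}\ge t_j^2$, so the minimum feasible value of $t_N$ is $2^{-2^N}$.

\subsection{Hardness of approximation}

\begin{theorem}\label{hard}
Fix $0<\epsilon<1$.
\begin{enumerate}
\item From an instance of $\SDF$ one can construct in polynomial time two $n$-point metric spaces $X,Y$ and an integer $K>\max(2,n^{1-\epsilon})$, such that all distances are integers at most $31K\le n$, and
\[
\dinf(X,Y)\le\tfrac12\ \text{ if the instance is feasible},\qquad
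\dinf(X,Y)\ge\tfrac K2\ \text{ if it is infeasible}.
\]
The same two bounds hold for $\hat d_{\mathcal A,\infty}(X,Y)$.
\item With an oracle for $\SDF$, one can compute $\dinf$ exactly in polynomial time for any two $n$-point spaces with rational distances.
\end{enumerate}
In particular, approximating $\dinf$ on such spaces within a factor $n^{1-\epsilon}$ is equivalent to $\SDF$ under polynomial-time Turing reductions. So is computing it with additive error $1/200$ when both diameters are at most $1$.
\end{theorem}

\begin{proof}
Given an instance~\eqref{lmi}, Theorem~\ref{size} provides a polynomially bounded $N$ such that, if there is a solution, there is one with all $|x_i|\le2^{2^N}$. Add to~\eqref{squaring} unknowns $y_i^\pm\in[0,1]$ and the constraint
\[
t_NA_0+\sum_i(y_i^+-y_i^-)A_i\succeq0 .
\]
A solution of the new system gives a solution of~\eqref{lmi} after division by $t_N>0$. Conversely, a solution of~\eqref{lmi} with $|x_i|\le2^{2^N}$ gives a solution of the new system with $t_N=2^{-2^N}$. (A reduction to a bounded system is also used in~\cite{BCN26}.) Apply Lemma~\ref{normal}, taking as the first unknown a new one that occurs in no constraint. We obtain a Pythagorean system of polynomial size $M$, whose value is $0$ if~\eqref{lmi} is feasible and $\infty$ otherwise.

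Apply Proposition~\ref{encode} with $K=(K_0M)^{\lceil2/\epsilon\rceil}$, where $K_0$ is a large integer depending only on $\epsilon$. Then $n=O(K^{1+\epsilon/2}\log^3K)$, so $n\le K^{1+\epsilon}$ and $K>n^{1-\epsilon}$. The bounds on $\dinf$ are the two parts of the proposition. For $\hat d_{\mathcal A,\infty}$, the upper bound follows by using $X$ and $Y$ as their own nets. The lower bound follows because a sufficiently fine net contains every point. This proves (a).

For (b), the inequality $2\dinf(X,Y)\le t$ says that $\mathcal A$ contains a matrix vanishing wherever $\Gamma>t$. This is an instance of $\SDF$, and it suffices to test the at most $n^4$ entries $t$ of $\Gamma$.

For the additive statement, divide all distances in (a) by $31K$. The two cases become $\dinf\le1/186$ and $\dinf\ge1/62$, which differ by more than $2/200$.
\end{proof}

By~\cite{TV08}, a polynomial-time algorithm for either approximation problem would also compare, in polynomial time, two integers given by arithmetic circuits.

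\subsection{Slow convergence as $p\to\infty$}

\begin{theorem}\label{slow}
For all integers $N\ge1$ and $K\ge2$ there are metric spaces $X,Y$ with $n=O(NK\log^3K)$ points each, and with integer distances at most $31K\le n$, such that
\[
\dinf(X,Y)\ge\frac K2,\qquad\text{but}\qquad\dpp(X,Y)\le\frac12\quad\text{for all }1\le p\le\frac{2^N}{\log_2(2K)} .
\]
Moreover, there is $\mathbf Z\in\mathcal A$ whose entries are at most $2^{-2^N}$ wherever $\Gamma>1$. In particular:
\begin{enumerate}
\item For each $K$ there are $c_K>0$ and arbitrarily large $n$-point spaces with $\dinf>0$ and $\dinf\ge K\dpp$ for all $p\le2^{c_Kn}$.
\item For each $0<\epsilon<1$ there are arbitrarily large $n$-point spaces with $\dinf>0$ and $\dinf\ge n^{1-\epsilon}\dpp$ for all $p\le2^{n^{\epsilon/4}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{normal} to~\eqref{squaring}, with $t_N$ as the first unknown. This gives a Pythagorean system of size $\Theta(N)$ and value $\eta=2^{-2^N}$. Let $X,Y$ be the spaces of Proposition~\ref{encode}. Since $\eta>0$, part (b) of the proposition gives $\dinf(X,Y)\ge K/2$. The matrix in part (a) has the stated bound on its entries, and for all $x,x'$ it satisfies
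\[
\sum_{y,y'}\Gamma_{xy,x'y'}^p\mathbf Z_{xy,x'y'}\le\max\big(1,\eta(2K)^p\big).
\]
The right-hand side is $1$ in the given range of $p$. Averaging over $x,x'$ gives $\dpp(X,Y)\le1/2$.

For (a), fix $K$ and let $N\to\infty$. For (b), take $N=\lceil K^{\epsilon/2}\rceil$ and let $K\to\infty$. Then eventually $n\le K^{1+\epsilon}$, so $K\ge n^{1-\epsilon}$ and $N\ge n^{\epsilon/(2+2\epsilon)}$. The last exponent is larger than $\epsilon/4$.
\end{proof}

Thus a computation that treats matrix entries of size at most $2^{-2^N}$ as zero underestimates $\dinf$ on these spaces by a factor of at least $K$.

\begin{remark}
The multiplicative gaps in both theorems also occur for point clouds in $\mathbb R^{n-1}$, given by their distance matrices. Let $D=31K$ and add $\Lambda=3nD$ to every nonzero distance. This does not affect the proofs of (a) and (b) in Proposition~\ref{encode}. If $\sum_xc_x=0$, the new distances satisfy
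\[
\sum_{x,x'}c_xc_{x'}d(x,x')^2\le\big(-\Lambda^2+n(2\Lambda D+D^2)\big)\sum_xc_x^2\le0,
\]
so they are Euclidean by Schoenberg's criterion. We make no claim about point clouds of fixed dimension.
\end{remark}

\section{Sharpness of the bounds}

In this section, we give upper bounds that complement the two theorems.

\subsection{Polynomial-time approximations}

The following lemma is due to Man\v{c}inska, Roberson and Varvitsiotis~\cite{MRV20}. They state it for graphs, so we include the short argument for any number of colors.

\begin{lemma}\label{wl}
Let $X\times X$ and $Y\times Y$ be colored symmetrically, with one color reserved for the two diagonals. One can decide in polynomial time whether some $\mathbf Z\in\Reg$ is supported on the entries for which $(x,x')$ and $(y,y')$ have the same color.
\end{lemma}

\begin{proof}
Let $A_c$ and $B_c$ be the indicator matrices of color $c$ on the two sides. Run the Weisfeiler-Leman refinement on both sides at once: append to the color of each pair its entries in all the products $A_cA_{c'}$, respectively $B_cB_{c'}$, and repeat until no color splits. Accept if each final color $c$ occurs the same number $n_c$ of times on both sides.

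Suppose that $\mathbf Z$ exists. Let $P_i$ be the matrix whose $(x,y)$ entry is the $i$th coordinate of $v_{xy}$. For all real matrices $A,B$, expanding the squares and using the constraints of $\Reg$ gives
\[
\sum_i\|AP_i-P_iB\|_F^2=\sum_{x,y,x',y'}\mathbf Z_{xy,x'y'}(A_{xx'}-B_{yy'})^2 .
\]
The pairs $(A,B)$ for which the left-hand side vanishes are closed under products. Hence $\mathbf Z$ respects the final colors. Viewed as a matrix indexed by $X^2\times Y^2$, it is doubly stochastic, so the test accepts.

Conversely, if the test accepts, then $A_c\mapsto B_c$ is an isomorphism of unital $*$-algebras. Its composition with the orthogonal projection onto the span of the $A_c$ is completely positive. So the Choi matrix $\sum_cn_c^{-1}A_c\otimes B_c$ of this map is positive semidefinite. It is nonnegative and has the required support, which includes the orthogonality constraints. Its sums over $(y,y')$ and over $(x,x')$ all equal $1$. Its Gram vectors therefore have all row and column sums equal to one unit vector, and define an element of $\Reg$.
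\end{proof}

\begin{proposition}\label{upper}
Let $X,Y$ be $n$-point metric spaces.
\begin{enumerate}
\item If all distances are integers at most $D$, then $\dinf(X,Y)$ can be approximated within a factor $D$ in polynomial time.
\item For arbitrary rational distances, $\tilde d_{\Reg,\infty}(X,Y)$ can be approximated within a factor $n^2$ in polynomial time.
\end{enumerate}
\end{proposition}

\begin{proof}
In (a), the value is either $0$ or in $[1/2,D/2]$. A matrix in $\GH$ supported where $\Gamma=0$ automatically lies in $\Reg$. So Lemma~\ref{wl}, with distances as colors, decides which case holds.

For (b), list the positive distances of $X$ and $Y$ together in increasing order. There are fewer than $n^2$ of them. Given $t\ge0$, give two consecutive values the same color if they differ by at most $t$. If $2\tilde d_{\Reg,\infty}\le t$, the test of Lemma~\ref{wl} accepts. If it accepts, then $2\tilde d_{\Reg,\infty}\le n^2t$. The coloring changes only when $t$ is a gap between consecutive values, so we can find the least accepted $t$ and output $n^2t/2$.
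\end{proof}

For integer distances at most $D$, the factor $D$ is therefore easy, while by Theorem~\ref{hard} an algorithm that always achieves a factor smaller than $D/31$, for large $D$, would decide $\SDF$. Unless $\SDF\in\mathrm P$, no polynomial-time algorithm improves in the worst case on simply testing for zero by more than a constant factor.

\subsection{An exponential value of $p$ suffices}

\begin{proposition}
There is an absolute constant $c$ such that $\dpp(X,Y)\ge\frac12\dinf(X,Y)$ for all $n$-point metric spaces $X,Y$ and all $p\ge2^{n^c}$.
\end{proposition}

\begin{proof}
Let $t=2\dinf(X,Y)$, and let $\beta(\mathbf Z)$ be the sum of the entries of $\mathbf Z$ at which $\Gamma\ge t$. By the definition of $t$, the function $\beta$ is positive on the compact set $\mathcal A$. Let $\beta_0>0$ be its minimum. The set
\[
\{(\lambda,\lambda\mathbf Z)\colon\lambda\ge0,\ \mathbf Z\in\mathcal A,\ \beta(\lambda\mathbf Z)\le1\}
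\]
is bounded and contains a point with $\lambda=1/\beta_0$. Homogenizing the constraints of $\mathcal A$ describes it by a linear matrix inequality of encoding length $n^{O(1)}$. Theorem~\ref{size} gives $\log_2(1/\beta_0)\le2^{n^{O(1)}}$. The claim follows from $2\dpp(X,Y)\ge t\,(\beta_0/n^2)^{1/p}$.
\end{proof}

Together with Theorem~\ref{slow}, this places the least $p$ that guarantees a factor $2$ on all spaces with at most $n$ points between $2^{\Omega(n)}$ and $2^{n^{O(1)}}$.

\end{document}
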